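# Truthful or Intractable: Equilibria of Sponsored Search Auctions with Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which pricing rules guarantee an equilibrium in a sponsored search auction when click-through rates depend on context and each advertiser submits one bid for all contexts. We consider every continuous rule that sets prices from the ranked scores and charges no more than the bid. If the rule is a multiple of the VCG rule, advertisers have dominant strategies. Under every other rule, some market has no pure approximate equilibrium, and computing a mixed approximate equilibrium is PPAD-hard. Both statements hold at a constant accuracy, even with identical values and factorable click-through rates. For the generalized second-price auction, we show that enough exploration restores a pure equilibrium in every market, and we find the exact amount of Laplace score noise that this requires.

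## 1 Introduction

Search engines sell advertising slots by ranking ads according to the product of a bid and a relevance score. The best known pricing rule is that of the generalized second-price auction (GSP), in which an advertiser pays just enough to keep his rank. GSP is not truthful. Its theoretical justification, due to Varian [19] and Edelman et al. [6], is that it has efficient pure equilibria which are easy to compute.

That theory describes a single query. In practice the click-through rate (CTR) of an ad depends on the *context*, such as the user and the wording of the query, and one standing bid enters many different auctions. The theory still applies if advertisers can bid separately on each context [7], but this is impossible when contexts are continuous. Wortman, Vorobeychik, Li, and Langford [20] studied how a search engine can explore in this setting without moving advertisers away from equilibrium. Their bounds assume that there is an equilibrium to maintain, and they left open whether GSP always has one [20, Section 9, footnote 5].

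One way to secure an equilibrium is to charge VCG prices [1], since a bid that is optimal in every context is optimal on average. Existence of an equilibrium seems a far weaker requirement than truthfulness, however, and one might expect many other rules to meet it.

In this paper, we show that none does. Unless a pricing rule is VCG up to a constant factor, there is a market in which it has no pure equilibrium, even approximately. Mixed approximate equilibria exist, but finding one is PPAD-hard, so no efficient bidding process can always reach one unless PPAD is tractable. The result holds for any number of slots, any slot effects, and any reserve score.

We then return to exploration. A small amount of it does not repair these markets, but a large enough amount creates an equilibrium. If the search engine adds enough Laplace noise to the logarithms of the scores, GSP has an exact pure equilibrium for every distribution of contexts, even with non-factorable CTRs. The required noise depends only on how fast CTRs decay from slot to slot, and we determine it exactly.

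Several authors have studied related problems. Athey and Nekipelov [2] give sufficient conditions for existence and uniqueness in GSP with random scores, and Ostrovsky and Skrzypacz [18] show that random scores can produce pure equilibria under first-price payments. Hashimoto [14] uses a randomly bidding rival to question the stability of GSP equilibria, and Gomes and Sweeney [10] show that efficient Bayes–Nash equilibria can fail to exist. Closest to our negative result, Filos-Ratsikas et al. [9] consider single-slot first-price auctions with one multiplier per bidder. They show that approximate pure equilibria need not exist and that deciding existence is NP-complete. Hardness is also known for Bayesian first-price auctions [3, 8] and for bidders with budget or return constraints [4, 13, 16]. Our results differ from these in three ways:

1. We classify all pricing rules at once. The question is in the spirit of Gopalakrishnan et al. [11], who characterize the cost-sharing rules that guarantee a pure equilibrium.
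2. Our advertisers have quasilinear utilities, no budgets, and no private information. To our knowledge, PPAD-hardness in this model is new even for GSP.
3. Our existence condition places no assumption on the distribution of contexts, and it is tight.

## 2 Notation and Definitions

There are $N$ advertisers and $K\ge1$ slots. Advertiser $i$ has a value per click $v_i>0$ and submits one bid $b_i\in[0,\bar b]$. A context $x$ is then drawn, which gives each advertiser a relevance $e_i(x)\in[0,1]$. We say that $i$ is *matched* if $e_i(x)>0$. Until Section 5, the CTR of advertiser $i$ in slot $s$ is $e_i(x)c_s$, where $1=c_1\ge\dots\ge c_K>0$ and $c_{K+1}=0$. Factorable CTRs only strengthen our negative results.

The *score* of $i$ is $e_i(x)b_i$. Ads whose scores exceed a reserve $\rho\ge0$ fill the slots in order of score, with ties broken by index. Let $y=(y_1,y_2,\dots)$ list the scores above $\rho$ in decreasing order, followed by infinitely many copies of $\rho$.

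**Definition 1.** *A* pricing rule *is a list of functions $P=(P_1,\dots,P_K)$ with $0\le P_s(y)\le y_s$, each continuous on $\{y:y_{n+1}=\rho\}$ for every $n$. If advertiser $i$ is in slot $s$, he pays $P_s(y)/e_i(x)$ per click.*

The inequality says that a price never exceeds the bid. The utility of $i$ is the expectation of $c_s(e_i(x)v_i-P_s(y))$, counted as zero when he is not shown. GSP is the rule $P_s=y_{s+1}$, the generalized first-price auction is $P_s=y_s$, and VCG is
$$V_s(y)=\frac1{c_s}\sum_{k=s}^K(c_k-c_{k+1})\,y_{k+1}.$$

We regard the slots, the reserve, and the rule as fixed. An *instance* specifies the values, the cap $\bar b$, and the distribution of the relevance vector. This distribution is a finite mixture of uniform distributions on boxes. Each box assigns an interval of positive length to some advertisers and relevance zero to the rest. All data are rational. Contexts are thus continuous, and positive scores tie with probability zero.

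**Definition 2.** *A profile of independent random bids is an* $\epsilon$-equilibrium *if no advertiser $i$ can gain more than $\epsilon\,v_iE[e_i(x)]$ by changing his bid. It is* pure *if the bids are deterministic.*

The quantity $v_iE[e_i(x)]$ is the value to $i$ of always holding the top slot. Mixed approximate equilibria exist by a standard argument, given in Appendix A.

**Theorem 1.** *For every pricing rule, instance, and $\epsilon>0$, there is an $\epsilon$-equilibrium with finite support and rational bids and probabilities.*

## 3 Pricing Rules That Guarantee an Equilibrium

The following theorem is our main result.

**Theorem 2.** *Fix the slots, the reserve, and a pricing rule $P$.*

*(a) If $P=\kappa V$ for a constant $\kappa\in[0,1]$, then in every instance it is a dominant strategy for $i$ to bid $\min\{v_i/\kappa,\bar b\}$, where $v_i/0=\infty$.*

*(b) Otherwise, for every sufficiently large integer $H$ there are constants $\epsilon,v,d>0$ with the following property. Consider the instances in which all values equal $v$, the cap is $Hv$, and at most $d$ advertisers are matched in any context. One of these instances has no pure $\epsilon$-equilibrium, and finding an $\epsilon$-equilibrium of a given such instance is PPAD-hard.*

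To see where the two cases separate, consider an advertiser who is almost tied for the last slot. Under a multiple of VCG, his optimal bid makes him indifferent to winning such a tie. Under any other rule, we can find contexts that lead him to a bid at which he is not indifferent. A tiny change in this bid costs him little, while it may decide a tie that is worth a fixed amount. Near ties therefore act as switches, and switches can be connected into circuits.

The proof, which appears in Appendix B, has three steps. We first find the bid just described, using rival ads with fixed scores. We then build the circuits. Finally, we replace the fixed rivals with strategic advertisers. The last step is delicate because we cannot solve for their equilibrium bids under an arbitrary rule.

For GSP, a small example already answers the question of [20]. It needs no cap on bids, and the effect of context can be arbitrarily small.

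*Example 1.* Consider GSP with two slots, $c_2=\gamma\in(0,1)$, no reserve, and three advertisers with value 1. The relevances are a fixed multiple of $(1,1,x)$, where $x$ is uniform on $[1-\eta,1+\eta]$ and $0<\eta<1$. We ignore the common multiple. Suppose that $b$ is a pure equilibrium. Let $u$ be the higher ranked of advertisers 1 and 2, and let $\ell$ be the other.

We have $b_\ell\le1$, since otherwise $u$ loses money on every click. Advertiser 3 can then earn a positive amount by bidding just below 1. Hence his utility is positive, and his score $S$ is uniform on an interval $[S_0,S_1]$ with $S_1>b_\ell$.

We claim that $S_0\ge1$ and $b_u\ge1$. If $b_\ell=1$, then $u$ earns at most zero, and $S_0<1$ would let him profit by bidding in $(S_0,1)$. Suppose next that $b_\ell<1$ and $S_0\le b_\ell$. If $b_u>b_\ell$, then $\ell$ gains by raising his bid slightly. If $b_u=b_\ell$, then $u$ gains by doing so, since he earns $1-S$ instead of $\gamma(1-b_\ell)$ when $S$ is just above $b_\ell$. Thus $b_\ell<1$ implies that $S_0>b_\ell$ and that $\ell$ is never shown. Since $\ell$ cannot profit by bidding just below 1, the claim follows.

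Advertiser $u$ therefore loses money whenever he is in the top slot. He can avoid this at no cost by bidding 1 if $b_\ell<1$, or 0 if $b_\ell=1$. So advertiser 3 is almost always on top and earns $E[x]-b_u\le0$, a contradiction. □

## 4 Special Cases

### 4.1 Standard Rules and Estimated Click-Through Rates

If $P_K=y_{K+1}$, the only possible multiple in Theorem 2(a) is $\kappa=1$. Comparing the coefficients of $P_1$ and $V_1$ then gives the first two cases below. The third holds because $V_s$ does not depend on $y_s$.

**Corollary 1.** *Theorem 2(b) applies to GSP for every $K\ge2$, to VCG prices computed from estimated slot effects that are not exactly proportional to the true ones, and to the generalized first-price auction for every $K\ge1$.*

In the second case, $\epsilon$ necessarily tends to zero as the estimates improve.

### 4.2 Small Amounts of Exploration

Suppose that, for each context and bid profile, the search engine departs from the prescribed slate and prices with probability at most $r$, and always charges between 0 and $\bar b$ per click. This covers the `k-swap` scheme of [20] with small swapping probabilities.

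**Corollary 2.** *If $r\le\epsilon/(8H)$, then in the instances of Theorem 2(b), every $\epsilon/2$-equilibrium with exploration is an $\epsilon$-equilibrium without it. In particular, some instance still has no pure $\epsilon/2$-equilibrium.*

*Proof.* The utility of $i$ in context $x$ is at most $Hve_i(x)$ in absolute value. Exploration thus changes his gain from any deviation by at most $4rHvE[e_i(x)]$. □

## 5 Restoring Equilibrium Through Exploration

We now consider GSP in the general context model of [20]. The distribution of contexts is arbitrary, ads are ranked by $w_i(x)b_i$ for arbitrary weights $w_i(x)\ge0$, and bids are not capped. The CTRs $c_i^s(x)$ need not be factorable. We assume only that $c_i^{s+1}(x)\le\gamma\,c_i^s(x)$ for some $\gamma\in(0,1)$, with $c_i^{K+1}(x)=0$.

The search engine explores as follows. On each impression it draws independent $\zeta_i$ from the Laplace density $\phi(\zeta)=\frac\alpha2\exp(-\alpha|\zeta|)$, and it runs GSP with the weights $w_i(x)\exp(\zeta_i)$. Smaller values of $\alpha$ give more exploration, and every click is charged at its GSP price. Jeunen et al. [15] propose this scheme with Fréchet multipliers and analyze it for value-maximizing advertisers. Define
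$$\alpha^*(\gamma)=\frac{1+\sqrt{1-\gamma}}{2\,(1-\sqrt{1-\gamma})}.$$

**Theorem 3.** *If $\alpha\le\alpha^*(\gamma)$, there is an exact pure equilibrium, with $(1-\gamma)v_i\le b_i\le v_i$ for all $i$.*

*Proof.* Let $q=(1-\gamma)^{-1/2}$, so that $\alpha^*=(q+1)/(2(q-1))$. Fix $i$, and condition on a context with $w_i>0$ and on the other perturbed scores. Let $t_1\ge t_2\ge\cdots$ be those above the reserve, padded with $\rho$. The price of slot $s$ is $T_s=t_s\exp(-\zeta_i)/w_i$, and a bid $b$ earns
$$\sum_{s=1}^K\mathbf 1\{b>T_s\}\left[c_i^s(v_i-T_s)-c_i^{s+1}(v_i-T_{s+1})\right].$$
Terms with $t_s=0$ or $c_i^s=0$ are constant in $b>0$, and we drop them. Each remaining bracket equals $(c_i^s-c_i^{s+1})(v_i-\lambda_sT_s)$, where
$$\lambda_s=\frac{c_i^s-c_i^{s+1}t_{s+1}/t_s}{c_i^s-c_i^{s+1}}\in[1,q^2].$$
Note that $\lambda_s$ does not depend on $\zeta_i$. Put $z=\ln b$ and $m_s(z)=(c_i^s-c_i^{s+1})\,\phi(\ln(t_s/w_i)-z)$. Integrating over $\zeta_i$ first, we find that the expected utility satisfies
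$$\frac{dU_i}{dz}=E\sum_sm_s(z)\,(v_i-\lambda_se^z)=M(z)\left(v_i-e^z\bar\lambda(z)\right).\tag{1}$$
Here $M=E\sum_sm_s$, and $\bar\lambda$ is the mean of the $\lambda_s$ under the weights $m_s/M$. Either $M$ is positive everywhere, or it vanishes identically and we set $\bar\lambda=1$.

Almost everywhere, $|m_s'|\le\alpha m_s$ and $\bar\lambda'=E\sum_sm_s'(\lambda_s-\bar\lambda)/M$. By convexity, a variable in $[1,q^2]$ with mean $\bar\lambda$ has mean absolute deviation at most $2(q^2-\bar\lambda)(\bar\lambda-1)/(q^2-1)$. Therefore
$$\left|(\ln\bar\lambda)'\right|\le\frac{2\alpha}{q^2-1}\left(q^2+1-\bar\lambda-\frac{q^2}{\bar\lambda}\right)\le\frac{2\alpha(q-1)^2}{q^2-1}=\frac{\alpha}{\alpha^*}\le1.\tag{2}$$
It follows that $e^z\bar\lambda(z)$ is nondecreasing, so $U_i$ is quasiconcave in $b_i>0$.

By Equation 1, $U_i$ is nondecreasing below $(1-\gamma)v_i$ and nonincreasing above $v_i$. A bid of zero earns nothing. We may thus restrict $i$ to the interval $[(1-\gamma)v_i,v_i]$. Utilities are continuous on the product of these intervals because ties have probability zero. A game on compact intervals with continuous utilities, each quasiconcave in the player's own action, has a pure equilibrium [12]. □

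The search engine needs to know only $\gamma$ to apply this theorem, while the advertisers may know their CTRs exactly. For $\gamma=1/2$ we have $\alpha^*\approx2.91$, at which half of all scores change by a factor of less than 1.27.

With more noise, a simple iteration finds an equilibrium. Suppose at most $d$ weights are positive in any context. Write $\bar\lambda_i$ as an average over the context and the other perturbed scores. The bids then enter only through a product of at most $d$ shifted copies of $\phi$. The calculation in Equation 2 shows that $\ln\bar\lambda_i$ is $(d\alpha/\alpha^*)$-Lipschitz in the vector of log bids, in the maximum norm. For $\alpha<\alpha^*/d$, the update $b_i\leftarrow v_i/\bar\lambda_i(b)$ is therefore a contraction in log bids, and its fixed point is an equilibrium.

The threshold in Theorem 3 cannot be improved. The proof is in Appendix C.

**Theorem 4.** *For every $\gamma\in(0,1)$ and $\alpha>\alpha^*(\gamma)$, there is a market with no pure equilibrium. It has two slots, four advertisers with equal values, finitely many contexts, factorable CTRs, and weights equal to relevances.*

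## 6 Conclusion

We showed that when one bid must serve many contexts, multiples of VCG are the only pricing rules that guarantee a pure equilibrium. Unless PPAD is tractable, they are also the only rules for which mixed equilibria can be found efficiently at every constant accuracy. For GSP, exploration restores a pure equilibrium once it passes a sharp threshold.

Several questions remain open. The constants in Theorem 2 depend on the rule and the cap, and we have not estimated them. Our hard instances use correlated relevances, and we do not know whether hardness persists with independent ones. It would also be useful to find the exploration scheme that guarantees an equilibrium at the least cost in revenue.

# Appendix

## A Proof of Theorem 1

Choose $\eta\in(0,\bar b)$ with $\eta\le\epsilon\min_iv_i/2$. A bid below $\eta$ gains at most $\eta E[e_i]$ over the bid $\eta$, since clicks are monotone in the bid and prices lie between zero and the bid. On $[\eta,\bar b]^N$ the utilities are continuous by dominated convergence, and hence uniformly continuous. Take a mixed Nash equilibrium of the game restricted to a fine rational grid, and approximate its probabilities by rationals. □

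## B Proof of Theorem 2

For part (a), fix a context and let $t_1\ge t_2\ge\cdots$ be the rival scores above the reserve, padded with $\rho$. Under $\kappa V$, the utility of $i$ is the sum of $(c_s-c_{s+1})(e_iv_i-\kappa t_s)$ over those $s\le K$ for which he outranks $t_s$. The stated bid collects every attainable positive term and no negative one.

For part (b), we choose the unit of currency so that $\rho<1$. Let $y^\circ$ consist of $K+2$ scores equal to 1, and put $\kappa=P_K(y^\circ)$. By assumption $P\ne\kappa V$. Until the last step, all values equal 1, bids lie in $[0,H]$ with $H\ge1$, relevances may exceed 1, and the measure on contexts need not have mass 1.

We temporarily allow *house ads*, which are nonstrategic ads whose scores are part of the context. A *block* is a finite measure with a density $f$ on some orthant $(0,\infty)^k$, such that
$$\|f\|=\int\max_jx_j\,|f(x)|\,dx<\infty.$$
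Some coordinates are the relevances of distinct advertisers, and the others are the scores of house ads. A *market* is a finite list of blocks, and utilities are summed over its blocks. The *regret* of a player is the supremum of his gains from deviating.

Utility in a context is at most $He_i$ in absolute value. Hence a block contributes at most $H\|f\|$ in absolute value to any utility, and replacing $f$ by $f'$ changes any utility by at most $H\|f-f'\|$.

Suppose an ad with score $t$ faces rival scores $h$ and lands in slot $s$. Let $X_h(t)=c_s$ and $Q_h(t)=c_sP_s(y)$, with both equal to zero if the ad is not shown. Then $0\le Q_h(t)\le tX_h(t)$. If $X_h(t)=0$ for $t<e_0H$, the substitution $t=eb$ shows that for all $b\in[0,H]$ and integers $\nu\ge2$,
$$\int_{e_0}^\infty\big(eX_h(eb)-Q_h(eb)\big)\frac{de}{e^{\nu+1}}=A_\nu(h)\,b^{\nu-1}-B_\nu(h)\,b^\nu,\tag{3}$$
where
$$A_\nu(h)=\int_0^\infty X_h(t)\,t^{-\nu}dt,\qquad B_\nu(h)=\int_0^\infty Q_h(t)\,t^{-\nu-1}dt.$$

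### Finding a Bid at Which Ties Matter

**Lemma 1.** *There is $\beta>0$ with $\kappa\beta\ne1$ such that, for every $H>\beta$, some block with one advertiser gives him a polynomial utility $g(b)$ on $[0,H]$ which increases up to $\beta$, decreases after $\beta$, and has $g''(\beta)<0$.*

*Proof.* By continuity, $P_s(y)\ne\kappa V_s(y)$ for some $s$ and some $y$ with $m+1\ge K+2$ distinct entries above $\rho$. Let $h\in(\rho,\infty)^m$ be these entries with $y_s$ removed. Write $Q_h^V$ for the function $Q_h$ under VCG. Then $\Delta=Q_h-\kappa Q_h^V$ is nonzero on an interval, and it vanishes below $\min_jh_j$.

We have $Q_h^V(t)=\int_0^tu\,dX_h(u)$ almost everywhere, which is Myerson's payment formula [17]. By Fubini's theorem,
$$\nu\int Q_h^V(t)\,t^{-\nu-1}dt=\int u^{1-\nu}dX_h(u)=(\nu-1)A_\nu(h).$$
Define $\kappa_\nu(h)=\nu B_\nu(h)/((\nu-1)A_\nu(h))$. If $\kappa_\nu(h)=\kappa$ for all $\nu\ge2$, then for all such $\nu$,
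$$0=\int\Delta(t)\,t^{-\nu-1}dt=\int_0^{1/\min_jh_j}u\,\Delta(1/u)\,u^{\nu-2}\,du.$$
The bounded function $u\Delta(1/u)$ would be orthogonal to every polynomial, and so would vanish almost everywhere. Hence $\kappa_\nu(h)\ne\kappa$ for some $\nu$.

We may also assume that $\kappa_\nu(h)\ne0$. Indeed, if $\kappa_\nu(h)=0$, then $\kappa>0$. Let $h'$ have $K-1$ entries just above 1, two just below 1, and the rest just above $\rho$. Then $Q_{h'}$ is positive near 1, so $\kappa_\nu(h')>0$. The function $\kappa_\nu$ is continuous by dominated convergence, so it takes a value outside $\{0,\kappa\}$ between $h$ and $h'$.

Now draw the house scores uniformly from a small box around $h$. Give the advertiser's relevance the density $1/e^{\nu+1}$ on $[e_0,\infty)$, where $e_0H$ is below every house score. By Equation 3, $g(b)=Ab^{\nu-1}-Bb^\nu$, where $A$ and $B$ are the averages of $A_\nu$ and $B_\nu$ over the box. For a small enough box, $A,B>0$ and $\beta=(\nu-1)A/(\nu B)$ satisfies $\kappa\beta\ne1$. Finally, $g'(b)=\nu Bb^{\nu-2}(\beta-b)$. □

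Fix an integer $H>\beta$. An advertiser who bids $\beta$ and wins slot $K$ at $y^\circ$ earns
$$r=c_K(1/\beta-\kappa)\ne0.$$
Let $\sigma\in\{-1,1\}$ be the sign of $r$.

### Turning Near Ties into Switches

Let $z_0=0$ if $\sigma=1$, and let $z_0=1$ otherwise. For a small $\delta>0$, write bids as $b=\beta\exp(\delta(z-z_0))$, allowing $z=-\infty$. Throughout this subsection, $o(1)$ refers to $\delta\to0$. The function
$$G(z)=\frac{2\,(g(b)-g(\beta))}{\delta^2\beta^2|g''(\beta)|}$$
is, up to an additive constant, the utility from a multiple of the block in Lemma 1. It has a single peak at $z_0$ and converges to $-(z-z_0)^2$ uniformly on bounded sets.

Put $C=\max\{1,3H/(\beta|r|)\}$ and $R=2C+2$. Say that a score $\exp(\delta u)$ has *height* $u$. A *contest* is a block of mass $1/|r|$ with one or two advertisers and $K+2$ ads in total:

- Each advertiser has an *offset* $\tau\in[-\frac12,\frac12]$ and relevance $\beta^{-1}\exp(\delta(z_0+\tau+\xi))$. His height is thus $z+\tau+\xi$.
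- There are $K-1$ house ads at height $R+3+\xi$.
- One house ad, the *bar*, is at a specified height in $[-1,1]$, plus $\xi$.
- If there is only one advertiser, a further house ad is at height $-R-3+\xi$.

Each ad has its own independent $\xi$, uniform on $[-\delta,\delta]$.

For small $\delta$, a contest contributes at most $C$ in absolute value to any utility. Suppose its advertisers all have $|z|\le R$. An advertiser then receives slot $K$ if he *wins*, meaning that he is above the bar and above the other advertiser, and otherwise he is not shown. The scores converge uniformly to $y^\circ$. His utility from the contest is therefore
$$\sigma\Pr(\text{win})+o(1).\tag{4}$$

Let $I_0=[-0.1,0.1]$ and $I_1=[0.9,1.1]$. The next lemma makes these two intervals the only attractive choices of $z$.

**Lemma 2.** *Fix $\theta$ and $W>2|\theta|$. There are two blocks with one advertiser whose total utility $F(z)$, after adding a constant, satisfies $\sup_{I_a}F=\theta a+o(1)$ for $a\in\{0,1\}$, and $F\le|\theta|-W/100+o(1)$ outside $I_0\cup I_1$.*

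*Proof.* Let $S(z)$ be the utility from a contest with offset 0 and bar $1-z_0$. Put $F=WG+(W+\sigma\theta)S+z_0W$. For $|z|>R$,
$$F\le W\left(-(R-1)^2+2C+1\right)+o(1)\le-W+o(1).$$
For $|z|\le R$, let $\pi(z)$ be the winning probability. It is 0 below $1-z_0-2\delta$ and 1 above $1-z_0+2\delta$.

If $\sigma=1$, then $F=-Wz^2+(W+\theta)\pi+o(1)$. The supremum on $I_0$ is $o(1)$. On $I_1$, we have $F\le-0.81W+o(1)$ where $\pi=0$ and $F\le\theta+o(1)$ where $\pi>0$, while $F(1+2\delta)=\theta+o(1)$. At the remaining points, $F\le-W/100+o(1)$ if $z<0.9$, and $F\le\theta-0.21W+o(1)$ if $z>1.1$.

If $\sigma=-1$, then $F=\theta-W(1-z)^2+(W-\theta)(1-\pi)+o(1)$. This is $\theta$ plus the previous expression with $(z,\theta,\pi)$ replaced by $(1-z,-\theta,1-\pi)$, and the same estimates give the claim. □

Suppose that two advertisers choose $z_i\in I_{a_i}$ and $z_j\in I_{a_j}$. We use two contests between them, whose payoffs up to $o(1)$ follow from Equation 4.

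- A *wire* from $i$ to $j$ has offsets $\frac14$ for $i$ and 0 for $j$, and bar $\frac12$. It pays $\sigma a_i$ to $i$ and $\sigma a_j(1-a_i)$ to $j$.
- A *duel* has offsets 0 for $i$ and $-\frac12$ for $j$, and bar $-1$. It pays $\sigma(1-a_j(1-a_i))$ to $i$ and $\sigma a_j(1-a_i)$ to $j$.

In a *contest game*, each player $i$ chooses $a_i\in\{0,1\}$ and receives $\theta_ia_i$ plus the exact payoffs above from a list of wires and duels, which may repeat. Each player takes part in at most 17 of them, and his *bias* $\theta_i$ is a multiple of $\frac12$ with $|\theta_i|\le17$.

Let $D=17(C+1)$ and $W=1000D$. The *market of the game* consists of the corresponding contests, together with the blocks of Lemma 2 for each player. To *round* a bid to an action, we compare it with a fixed rational number lying between the bids of $I_0$ and those of $I_1$.

**Lemma 3.** *There is $\delta>0$ such that, for every contest game, any profile with regrets at most $1/100$ in its market rounds to a profile with regrets at most $1/25$ in the game.*

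*Proof.* Only finitely many kinds of block occur, so all $o(1)$ terms are uniform over games. Let $U(z)$ be an advertiser's utility against the other strategies, shifted as in Lemma 2. Wires and duels contribute at most $17C$ in absolute value. Thus $\sup U\ge-D$, while $U\le D-W/100+o(1)$ outside $I_0\cup I_1$. The regret bound implies that each advertiser bids outside $I_0\cup I_1$ with probability at most $2/W$.

Let $\Pi(a)$ be this advertiser's payoff in the game against the rounded strategies. By Lemma 2 and Equation 4,
$$\Big|\sup_{I_a}U-\Pi(a)\Big|\le17(C+1)\frac2W+o(1)\le\frac1{100}.$$
Outside $I_0\cup I_1$ we have $U<-34\le\min_a\Pi(a)$. Every bid therefore earns at most $1/100$ more than its rounding, and $\sup U\ge\max_a\Pi(a)-1/100$. The regret in the game is at most $3/100$. □

We fix this $\delta$ from now on.

### Building Circuits

We use the Pure-Circuit problem of Deligkas et al. [5]. An instance is a circuit, possibly cyclic, in which each node is the output of exactly one gate. The task is to label the nodes with $0$, $1$, or $\bot$ so that the following constraints hold.

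- A NOT gate (one input) or NOR gate (two inputs) outputs 1 if all inputs are 0, and outputs 0 if some input is 1.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$, and if the input is in $\{0,1\}$, both outputs equal it.

This problem is PPAD-complete even if each node is the input of exactly one gate [5, Corollary 2.3].

**Lemma 4.** *Some contest game has no pure profile with regrets at most $1/25$. Moreover, every such Pure-Circuit instance can be converted in polynomial time into a contest game in which any profile with regrets at most $1/25$ yields a solution.*

*Proof.* Let $p_i=\Pr(a_i=1)$. The *advantage* of a player is his payoff from action 1 minus his payoff from action 0. His regret is its absolute value times the probability of the worse action.

A wire from $i$ to $j$ adds $\sigma$ to the advantage of $i$ and $\sigma(1-p_i)$ to that of $j$. A duel, together with a bias of $-\sigma/2$ for each player, gives the advantages $\sigma(p_j-\frac12)$ to $i$ and $-\sigma(p_i-\frac12)$ to $j$. This two-player game is matching pennies, and each pure profile leaves one player with regret $\frac12$.

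For the reduction, assign each node $u$ a sign $s_u$ and a threshold $t_u$. Outputs of NOT and NOR gates have $s_u=-1$ and $t_u=\frac12$. The two outputs of a PURIFY gate have $s_u=1$ and thresholds $\frac14$ and $\frac34$.

Create two players $u$ and $\hat u$ for each node. Let $L_u=\sum_wp_w-t_u$, where $w$ ranges over the inputs of the gate with output $u$. Add eight wires from each such $w$ to $\hat u$, and one duel between $u$ and $\hat u$. We can choose the roles in the duel and the biases so that the advantages are
$$-8\sigma L_u+\sigma s_u\left(p_u-\tfrac12\right)\ \text{ for }\hat u,\qquad-\sigma s_u\left(p_{\hat u}-\tfrac12\right)\ \text{ for }u.$$
Each player is in at most 17 contests, and the biases are multiples of $\frac12$ of size at most 16.5.

Suppose that $|L_u|\ge\frac18$. The advantage of $\hat u$ then has the sign of $-\sigma L_u$ and size at least $\frac12$, so $\hat u$ takes his better action with probability at least 0.9. Hence the advantage of $u$ has the sign of $s_uL_u$ and size at least 0.4, and $u$ also takes his better action with probability at least 0.9.

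Label $u$ with 0 if $p_u\le0.1$, with 1 if $p_u\ge0.9$, and with $\bot$ otherwise. Whenever a gate prescribes the value of an output $u$, we have $|L_u|\ge0.15$, and $s_uL_u$ is positive exactly when the prescribed value is 1. Every number is at distance at least $\frac14$ from $\frac14$ or from $\frac34$, so each PURIFY gate has an output in $\{0,1\}$. All gates are satisfied. □

### Replacing House Ads with Advertisers

House ads will be played by advertisers whom we call *anchors*. We show that the anchors' bids are nearly deterministic, and then include a copy of the market for each approximate value that those bids might take. In the *anchor block*, $n$ advertisers have independent relevances with $\Pr(e_j>t)=t^{-2}$ for $t\ge1$, and there are no house ads.

**Lemma 5.** *For every $\eta>0$ and all sufficiently large $n$, the following holds. In any profile with regrets at most $1/n$ in the anchor block, each anchor $i$ has a number $b_i^*\in[\frac12,H]$ with $\Pr(|b_i-b_i^*|>\eta)\le\eta$.*

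*Proof.* The implied constants below depend only on $K$ and $H$. Let $Y=\sum_jE[b_j^2]$ and $T=2\sqrt Y+1$. By the union bound, all rivals of a given anchor have scores at most $T$ with probability at least $1-Y/T^2\ge\frac34$. A bid of $\frac12$ never loses money, and on this event it wins the top slot whenever $e_i>2T$. It therefore earns at least
$$\tfrac34\cdot\tfrac12\cdot E\big[e_i\mathbf 1\{e_i>2T\}\big]=\frac3{8T}.$$
The utilities sum to at most $K\,E[\max_je_j]\le2K\sqrt n$. Hence $3n/(8T)-1\le2K\sqrt n$, which gives $Y=\Omega(n)$. Since $Y\le nH^2$, we also have $T=O(\sqrt n)$.

The score of anchor $j$ exceeds $H$ with probability exactly $E[b_j^2]/H^2$, independently across anchors. By the Chernoff bound, at least $K$ rivals of $i$ have scores above $H$, except with probability $\exp(-\Omega(n))$. On this event Equation 3 applies with $e_0=1$ and $\nu=2$. Thus, uniformly on $[0,H]$,
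$$U_i(b)=Ab-Bb^2\pm\exp(-\Omega(n)).$$
Here $0\le B\le A$ because $Q_h(t)\le tX_h(t)$. The bound on $U_i(\frac12)$ gives $A=\Omega(n^{-1/2})$.

The quadratic is maximized on $[0,H]$ at $b_i^*=\min\{A/(2B),H\}\ge\frac12$. If $B\ge A/(2H)$, a bid $b$ falls short of the maximum by $B(b-b_i^*)^2$. Otherwise it falls short by $(H-b)(A-B(H+b))$. In both cases the shortfall is at least $A(b-b_i^*)^2/(2H)$. The regret bound now gives $E[(b_i-b_i^*)^2]=O(n^{-1/2})$, and Markov's inequality completes the proof. □

**Lemma 6.** *There are constants $\epsilon,v,d>0$ such that the market of any contest game can be converted in polynomial time into an instance of the form in Theorem 2(b). The instance contains a constant number of copies of the market's advertisers. In every $\epsilon$-equilibrium, the bids of some copy, divided by $v$, have regrets at most $1/100$ in the original market.*

*Proof.* The markets use finitely many different densities, and each advertiser is in at most 19 blocks. Let $L$ bound the number of house ads in a block, and let $\mu=1/(20000H)$.

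Approximate each density $f$ by a nonnegative step function $f'$ with $\|f-f'\|\le\mu$. We take $f'$ to have rational values on finitely many rational boxes bounded away from zero and infinity. Let $\Lambda$ be an integer bound on all the norms $\|f'\|$.

For $\lambda\in(0,\infty)^L$, let $f'_\lambda$ be the density obtained by multiplying the $k$th house score by $\lambda_k$. Since $f'$ is a step function, $\|f'_\lambda-f'\|\to0$ as $\lambda\to(1,\dots,1)$. Choose $\eta\in(0,\frac18)$ so that $2L\eta\Lambda\le\mu$, and so that $\|f'_\lambda-f'\|\le\mu$ whenever $\max_k|\lambda_k-1|\le4\eta$. Take $n\ge L$ from Lemma 5. Let $\Gamma\subset[\frac12,H]^L$ be a finite rational $\eta$-net in the maximum norm.

*Construction.* Suppose the market has $m$ blocks. For each $\hat b\in\Gamma$, make a copy of it with new advertisers and the densities $f'$. In this copy, replace the $k$th house ad of each block, whose score is $h_k$, by anchor $k$ with relevance $h_k/\hat b_k$. All copies share the same anchors. The integral of an anchor's relevance over all copies is at most $Z=2|\Gamma|\Lambda m$.

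Next, approximate the anchor block by a step function of the same kind to within $1/(8nH)$ in norm, and add it with weight $\omega=8nHZ$. Put $\epsilon=\min\{1/(8n),1/(5000\Lambda)\}$. Consider a profile in which each advertiser's regret is at most $\epsilon$ times the integral of his relevance.

*Incentives of the anchors.* An anchor's relevance has integral at most $3\omega+Z$. His regret in the exact anchor block is therefore at most
$$\frac{\epsilon(3\omega+Z)+2HZ}{\omega}+\frac{2H}{8nH}\le\frac1n.$$
Lemma 5 provides the numbers $b_k^*$. Choose $\hat b\in\Gamma$ within $\eta$ of $(b_1^*,\dots,b_L^*)$. With probability at least $1-L\eta$, all the ratios $\lambda_k=b_k/\hat b_k$ for $k\le L$ are within $4\eta$ of 1.

*Incentives in copy $\hat b$.* Condition on the anchors' bids. When the ratios are this close to 1, the advertisers of the copy face the original market with the densities $f'_\lambda$. For every bid, an advertiser's expected utility thus differs from his utility in the original market by at most
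$$19H\,(\mu+\mu+2L\eta\Lambda)\le57H\mu.$$
His regret in the original market is at most $19\Lambda\epsilon+114H\mu<1/100$.

*Normalization.* Divide the measure by its total mass, which scales both sides of Definition 2 equally. Let $v$ be an integer bound on all relevances. Divide the relevances by $v$, and multiply the values, bids, and cap by $v$. This leaves the scores, the utilities, and $v_iE[e_i]$ unchanged. At most $d=\max\{n,L+2\}$ advertisers are matched in any context.

The constants and step functions depend only on the fixed auction and on $H$. They can be built into the reduction, which therefore runs in polynomial time and never evaluates $P$. □

We can now prove part (b). Apply Lemma 6 to the first game of Lemma 4. By Lemma 3, a pure $\epsilon$-equilibrium would round to a pure profile with regrets at most $1/25$, and no such profile exists. For hardness, apply Lemma 6 to the game built from a Pure-Circuit instance. Given an $\epsilon$-equilibrium, round and decode each of the $|\Gamma|$ copies and check the gates. By Lemmas 3 and 4, one of the copies yields a solution. □

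## C Proof of Theorem 4

We use two slots with effects $(1,\gamma)$, no reserve, and four advertisers with value 1. We give the contexts arbitrary positive masses and rescale masses and relevances at the end. Let $q=(1-\gamma)^{-1/2}$, $z_i=\ln b_i$, $J=[-2\ln q,0]$, and $z^*=-\ln q$.

Let $\psi(u)=\frac\alpha4(1+\alpha|u|)\exp(-\alpha|u|)$ be the density of the difference of two Laplace draws. It is continuously differentiable and strictly decreasing in $|u|$, and $(\ln\psi)'(u)\to\mp\alpha$ as $u\to\pm\infty$. By Equation 1, a context that matches only $i$ and $k$ contributes
$$(1-\gamma)\,e_i\,\psi\big(z_i-z_k+\ln(e_i/e_k)\big)\,\big(1-q^2\exp(z_i)\big)\tag{5}$$
to $dU_i/dz_i$. In such a context the left endpoint of $J$ is the unique best response to any positive bid. We first hold $z_3$ and $z_4$ at that endpoint and restrict advertisers 1 and 2 to $J$.

### Incentives of Advertisers 1 and 2

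Each of advertisers 1 and 2 has two contexts of his own, in which his relevance is 1. In the first he meets only advertiser 3, whose relevance is $\exp(-L)$. Call his utility there $G(z)$. By Equation 5, $G'<0$ on $J$ except at the left endpoint, and
$$(\ln(-G'))'(z^*)\to-\alpha+\frac q{q-1}\qquad\text{as }L\to\infty.$$

In the second he meets advertisers 3 and 4, with relevances $\exp(L)$ and $\exp(L')$. Call his utility there $F(z)$. As $L'\to\infty$, the term for slot 1 in Equation 1 vanishes together with its derivative, and $t_2$ is the score of advertiser 3 with probability tending to 1. Thus $F'$ converges to $\gamma\,\psi(z-z_3-L)(1-e^z)$, together with its derivative, uniformly on $J$. The logarithmic derivative of this limit at $z^*$ tends to $\alpha-1/(q-1)$ as $L\to\infty$.

The condition $\alpha>\alpha^*$ is equivalent to $\alpha-1/(q-1)>-\alpha+q/(q-1)$. We can therefore fix $L$ and then $L'$ so that $F'>0$ on $[-2\ln q,z^*]$ and
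$$(\ln F')'(z^*)>(\ln(-G'))'(z^*).\tag{6}$$

Add a context of small mass that matches only advertisers 1 and 2, with $e_1/e_2>q^2$. By Equation 5, on the interior of $J$ the derivative $dU_1/dz_1$ is strictly decreasing in $z_2$, and $dU_2/dz_2$ is strictly increasing in $z_1$. Let $G_i$ be $G$ plus the utility of $i$ from this context when the other advertiser plays $z^*$. Then $G_i$ is strictly decreasing on $J$. If the mass is small enough, Equation 6 holds with $G_i$ in place of $G$.

For no $\mu\ge0$ does $z^*$ maximize $\mu F+G_i$ on $J$: if the first derivative vanishes there, Equation 6 makes the second derivative positive. The maximizers lie below $z^*$ for $\mu=0$ and above $z^*$ for large $\mu$. The set of $\mu$ with a maximizer at most $z^*$ and the set with a maximizer at least $z^*$ are closed, nonempty, and cover $[0,\infty)$. They therefore share a point $\mu_i>0$. Give the contexts defining $G$ and $F$ for advertiser $i$ the masses 1 and $\mu_i$.

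Against $z^*$, each of the two advertisers now has best responses on both sides of $z^*$, and $z^*$ itself is not one. If $z_2>z^*$, then $U_1(\cdot,z_2)-U_1(\cdot,z^*)$ is strictly decreasing, so every best response of advertiser 1 is below $z^*$. If $z_2<z^*$, every best response is above $z^*$. In the same way, when $z_1\ne z^*$, advertiser 2 responds on the same side of $z^*$ as $z_1$. No best response equals $z^*$, advertiser 1 chooses the opposite side, and advertiser 2 chooses the same side. This two-player game has no pure equilibrium.

### Incentives of Advertisers 3 and 4

Finally, add a context of mass $\omega$ that matches only advertisers 3 and 4, and let all four advertisers bid freely. Each is in a context with two ads and two slots, so a bid in $(0,1)$ earns a positive amount and equilibrium bids are positive. Then $M>0$ in Equation 1, so all equilibrium log bids lie in $J$.

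Suppose that pure equilibria exist for arbitrarily large $\omega$, and take a convergent subsequence in $J^4$. Dividing the utilities of advertisers 3 and 4 by $\omega$ shows that $z_3$ and $z_4$ converge to the left endpoint of $J$. The utilities of advertisers 1 and 2 are continuous and do not depend on $\omega$. The limit of $(z_1,z_2)$ is therefore a pure equilibrium of the two-player game above, a contradiction. Hence no pure equilibrium exists for large $\omega$. □
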